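\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathrm{Bin}}

\title{What Sorting Does to Dense Noise:\\ A Sharp Distribution-Free Bound for the Sparse Estimator of Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust PCA algorithm of Yi, Park, Chen and Caramanis deletes the entries that are among the $k$ largest in both their row and their column, and then computes an SVD. We ask what this deletion does to dense noise, and how it compares with the best possible change of $k$ entries per row and column. For a $d\times d$ matrix with i.i.d.\ symmetric entries and any $k\le d/2$, we prove that the operator norm of the remainder is, with high probability, at most $2+o(1)$ times the largest norm of a row or column deprived of its $k$ largest entries. No moment is assumed, the bound is uniform over all laws, and the constant $2$ is optimal. Sorting therefore computes the operator-norm projection onto row- and column-sparse matrices within a factor $2+o(1)$. The case $k=0$ is a form of Seginer's theorem with the sharp constant. We also show that, for fixed $k$, the remainder obeys the Bai--Yin law exactly when the tail of the noise is $o(t^{-2-2/(k+1)})$. Deleting just the mutual maxima thus lowers the classical exponent from four to three.
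\end{abstract}

\section{Introduction}
A truncated singular value decomposition (SVD) estimates a low-rank matrix up to the operator norm of the perturbation. A few large entries can dominate this norm, so it is natural to remove them first. Yi, Park, Chen and Caramanis \cite{YPCC} introduced a simple rule for doing so: delete an entry if it is among the $k$ largest in magnitude in its row and also in its column. The rule uses only comparisons, needs no scale parameter, and changes at most $k$ entries in any row or column. It has since become a component of other robust PCA algorithms \cite{ZY,TMC}.

The rule was designed for a perturbation that is itself sparse. Heavy-tailed noise is dense, and it has no clear boundary between outliers and ordinary entries. For such noise the natural benchmark is an oracle that sees the noise and changes any $k$ entries per row and column, to any values, so as to minimize the operator norm. How much is lost by sorting instead?

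We show that at most a factor $2+o(1)$ is lost, whatever the symmetric law of the noise.

\subsection{The Model and Related Work}
Let $\cS_k$ be the set of $d\times d$ matrices with at most $k$ nonzero entries in each row and column, and let $\cT_k[A]\in\cS_k$ consist of the entries of $A$ selected by the rule. In \cite{YPCC} these objects are indexed by $\alpha=k/d$. We study $W-\cT_k[W]$ for a matrix $W$ with i.i.d.\ entries. We know of no earlier analysis of its norm.

For $k=0$ there is a large literature. For centered entries of unit variance, $\|W\|/\sqrt d\to2$ almost surely under a fourth moment \cite{YBK}, and in probability exactly when the tail is $o(t^{-4})$ \cite{Sil}. For heavier power tails the largest entry dominates \cite{Sos,ABP}. Seginer \cite{Seg} proved that for every centered law, $\E\|W\|$ is within an absolute constant of the expected largest row or column norm. Precise comparisons of this kind are known for sparse Wigner matrices with bounded entries \cite{TY,ADK}. For independent entries with different variances and regular moments, the norm is known up to constants \cite{LHY,Two}.

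These results assume independence, which sorting destroys. One can condition on the magnitudes and apply the inequality of Bandeira and van Handel \cite{BvH}, but two losses remain. The inequality contains the largest entry times $\sqrt{\log d}$, which can exceed the true norm by a factor of order $\sqrt{\log d}$. It also involves the rows of the remainder, and a row may retain many of its own $k$ largest entries because they fail the column test.

A related line of work regularizes random matrices by other local changes. This includes reweighting high-degree vertices \cite{LLV} and zeroing a small submatrix, a few rows and columns, or the globally largest entries \cite{RV,Reb,JSS}. Those results assume a finite variance and aim at the order of the norm in the Gaussian case. Our benchmark is the best modification of the realized matrix, which makes sense for every law. For scalar sums, the effect of deleting a bounded number of extreme terms was determined by Mori \cite{Mor}.

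\subsection{Our Contributions}
\begin{enumerate}
\item We bound $\|W-\cT_k[W]\|$ by $2+o(1)$ times the largest trimmed row or column norm, uniformly over all symmetric laws and all $0\le k\le d/2$. The constant is optimal. The trimmed norm is a lower bound for the oracle, so sorting is a $(2+o(1))$-approximation with the same budget $k$. To our knowledge the sharp constant has not appeared in this generality even for $k=0$.
\item We find the budget needed for the Bai--Yin limit. A fixed $k$ suffices exactly when the tail is $o(t^{-2-2/(k+1)})$, and no other modification in $\cS_k$ does better. Order $\log d$ is necessary and sufficient to cover all laws of finite variance.
\item For fixed $k$ and power tails heavier than this threshold, sorting matches the oracle up to a factor $1+o(1)$.
\item We extend the initialization bound of \cite{YPCC} to dense noise without moments.
\end{enumerate}
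The first item is the main result. The others follow from it or from standard truncation arguments.

\subsection{Organization and Notation}
Sections \ref{sec:setup} and \ref{sec:alg} define the problem and the estimator, and Section \ref{sec:main} states the results. They are proved in Section \ref{sec:proofs} from three lemmas, whose proofs occupy Section \ref{sec:tech}. Appendix \ref{sec:app} records two standard facts.

A \emph{line} is a row or a column. We write $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for the operator norm, the Frobenius norm and the largest magnitude of an entry. Throughout, $L=\log d$, and ``with high probability'' (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$.

\section{Problem Setup}\label{sec:setup}
The entries of $W\in\mathbb R^{d\times d}$ are independent copies of a real random variable $\xi$ that has the same law as $-\xi$. The error of the oracle is
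\[
\delta_k=\min_{S\in\cS_k}\|W-S\|.
\]
For a line $x$ of $W$, let $x^{(1)}\ge\dots\ge x^{(d)}$ be the magnitudes of its entries. Define
\[
\tau_k=\max_x x^{(k+1)},\qquad \sigma_k=\max_x\Big(\sum_{j>k}(x^{(j)})^2\Big)^{1/2},
\]
where the maxima run over all $2d$ lines. If $S\in\cS_k$, each line of $W-S$ agrees with $W$ outside $k$ positions. Hence
\begin{equation}\label{eq:trivial}
\tau_k\le\sigma_k\le\delta_k.
\end{equation}

\section{Algorithm}\label{sec:alg}
\paragraph{Sparse Estimation.} Order all entries of $A$ by decreasing magnitude, breaking ties uniformly at random. The matrix $\cT_k[A]$ agrees with $A$ on the entries that are among the first $k$ of their row and among the first $k$ of their column. It is zero elsewhere. This is the operator of \cite{YPCC} with a specified rule for ties. We write
\[
R_k=W-\cT_k[W],
\]
so that $\delta_k\le\|R_k\|$ and $\|R_k\|_\infty=\tau_k$.

\paragraph{Initialization.} Given data $Y$, a rank $r$ and a budget $j$, the first phase of the algorithm in \cite{YPCC} returns a best rank-$r$ approximation of $Y-\cT_j[Y]$. We denote it by $\widehat M_j$.

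\section{Main Results}\label{sec:main}
\subsection{Analysis of the Sparse Estimator}

\begin{theorem}[Distribution-free bound]\label{thm:main}
For every $\eps>0$ there is $d_0$ such that the following holds. For every $d\ge d_0$, every integer $0\le k\le d/2$ and every symmetric law, with probability at least $1-\eps$,
\[
\sigma_k\ \le\ \min_{S\in\cS_k}\|W-S\|\ \le\ \|W-\cT_k[W]\|\ \le\ (2+\eps)\,\sigma_k .
\]
For $\pm1$ entries and any sequence $k\le d/2$, the ratio $\|R_k\|/\sigma_k$ tends to $2$ in probability.
\end{theorem}

The threshold $d_0$ depends only on $\eps$. The law may therefore change with $d$, be very sparse, or have mass at many scales.

\begin{remark}[Hypotheses]
Some cancellation is needed. If $W$ is the all-ones matrix and $3\le k\le d/2$, then $\|R_k\|\ge d/2$. A rescaled $k$-regular bipartite Ramanujan multigraph \cite{MSS} shows that $\delta_k\le2d/\sqrt k$, so sorting loses a factor of at least $\sqrt k/4$. Some bound on $k$ is needed too. For $\pm1$ entries and $k=d-1$ we have $\delta_k=1$. The last entries of the rows fall in independent uniform columns, so $\|R_k\|\to\infty$ in probability.
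\end{remark}

\begin{remark}[The constant]
The constant $2$ is optimal in the comparison with $\sigma_k$. We do not determine the best constant in the comparison with $\delta_k$.
\end{remark}

We next fix the law and let $d$ grow. Put
\[
\beta_k=2+\frac2{k+1}.
\]

\begin{theorem}[Trimmed Bai--Yin law]\label{thm:by}
Let $\xi$ be symmetric with variance one.
\begin{enumerate}
\item[(a)] For fixed $k\ge0$ the following are equivalent:
(i) $t^{\beta_k}\Pr(|\xi|>t)\to0$ as $t\to\infty$;
(ii) $\|R_k\|/\sqrt d\to2$ in probability;
(iii) there is a constant $C$ such that $\delta_k\le C\sqrt d$ w.h.p.
\item[(b)] If $k\ge c\log d$ for a constant $c>0$ and $k=o(d)$, then (ii) always holds. For every sequence $k=o(\log d)$ there is a symmetric law of variance one for which $\delta_k/\sqrt d\to\infty$ in probability along a subsequence.
\end{enumerate}
\end{theorem}

\begin{theorem}[Heavier tails]\label{thm:heavy}
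Fix $k\ge0$ and $0<\beta<\beta_k$. Let $\xi$ be symmetric with $\Pr(|\xi|>t)\asymp t^{-\beta}$ for large $t$. Then $\|R_k\|/\delta_k\to1$ in probability, and both quantities are of order $d^{\beta_k/(2\beta)}$ in probability.
\end{theorem}

For Cauchy noise, for example, deleting the mutual maxima reduces the norm from order $d^2$ to order $d^{3/2}$.

\subsection{Analysis of the Initialization}

\begin{corollary}\label{cor:init}
On the event of Theorem \ref{thm:main}, the following holds for all $M^*$ of rank at most $r$, all $m\le d-k$ and all $S^*\in\cS_m$. If $Y=M^*+S^*+W$, then
\[
\|\widehat M_{k+m}-M^*\|\le(4+2\eps)\,\delta_k+8(k+m)\big(\tau_k+\|M^*\|_\infty\big).
\]
\end{corollary}

The corruption $S^*$ may depend on $W$. Taking $W=0$ and $k=0$ recovers the operator-norm estimate in the proof of \cite[Theorem 1]{YPCC}.

\begin{remark}[Robustness]
For bounded $k$ and $m$ the error is $O(\delta_k+\|M^*\|_\infty)$ for every symmetric law. If also $\xi$ has variance one and satisfies (i), and $\|M^*\|_\infty=o(\sqrt d)$, then the error is at most $(4+o(1))\sqrt d$, because $\tau_k=o(\sqrt d)$ in probability (Section \ref{sec:pby}). For large budgets the second term can dominate. We make no claim of minimax optimality; see \cite{dOr} for estimators based on the Huber loss.
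\end{remark}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:main}}
Identify the lines with the $2d$ vertices of the complete bipartite graph, and the entries with its edges. Let the $U_e$ be independent and uniform on $(0,1)$, and let the $\chi_e$ be independent uniform signs, independent of the $U_e$. For a suitable nonincreasing $f\ge0$ we may take $W_e=\chi_ef(U_e)$. Ordering the edges by increasing $U_e$ realizes our rule for ties. We call $U_e$ the \emph{arrival time} of $e$, set $w=f^2$, and call $w_e=w(U_e)$ its \emph{weight}.

A vertex \emph{owns} an incident edge if at least $k$ of its edges arrive earlier. An edge is a \emph{survivor} if it has an owner. Thus $R_k$ is the restriction of $W$ to the survivors. Let $Z_v$ be the total weight owned by $v$, and let $Q_v$ be the total weight of the survivors at $v$. Dropping the index $k$, we have $\sigma^2=\max_vZ_v$, and $\tau^2$ is the weight of the first survivor.

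Fix $\eps\in(0,1/3)$ and set
\[
\ell=\lceil\sqrt L\rceil,\qquad h=2\lceil L^2\rceil,\qquad H=h+1,\qquad D=H^{30}.
\]
A survivor is \emph{heavy} if $w_e>\sigma^2/D$. Here and in Section \ref{sec:tech}, all asymptotic estimates are uniform in $k\le d/2$ and in $f$.

The first two lemmas concern only the arrival times. They are proved in Sections \ref{sec:plines} and \ref{sec:pcycles}.

\begin{lemma}[Line norms]\label{lem:lines}
W.h.p.\ there is a set $\cX$ of at most $H^8$ vertices, empty unless $k=1$, with the following properties. We have $Q_v\le(1+3\eps)\sigma^2$ for $v\notin\cX$ and $Q_v\le2\sigma^2$ for $v\in\cX$. No two vertices of $\cX$ are joined by a path of at most $2\ell$ heavy edges.
\end{lemma}

\begin{lemma}[Short cycles]\label{lem:cycles}
W.h.p.\ the cycles formed by at most $2\ell+1$ heavy edges are vertex-disjoint, and each contains an edge of weight at most $\sigma^2/\ell$.
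\end{lemma}

The third lemma concerns only the signs and is proved in Section \ref{sec:psigns}. It is a weighted relative of a theorem of Mohanty, O'Donnell and Paredes \cite{MOP} on random signings of regular graphs.

\begin{lemma}[Random signs]\label{lem:signs}
Let $(a_{uv})$ be a symmetric nonnegative $n\times n$ matrix with zero diagonal, and let $\cX$ be a set of at most $H^8$ indices. Suppose that $\sum_va_{uv}^2$ is at most $1$ for $u\notin\cX$ and at most $2$ for $u\in\cX$. Suppose that the graph $\{uv:a_{uv}>H^{-15}\}$ has no cycle of length at most $2\ell+1$, and no path of length at most $2\ell$ between distinct vertices of $\cX$. Let $A$ be the symmetric matrix obtained by giving each edge an independent uniform sign. Then, with $\eta=h^{1/\ell}-1$,
\[
\E\operatorname{tr}A^h\le2(n+2)\,2^hH^{15(1+\eta h)}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:trivial} and $\cT_k[W]\in\cS_k$, only the last inequality of the display needs proof. Condition on arrival times for which Lemmas \ref{lem:lines} and \ref{lem:cycles} hold. If $\sigma=0$ then $R_k=0$, so assume $\sigma>0$.

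Choose an edge of weight at most $\sigma^2/\ell$ from each short heavy cycle, and let $R'$ be the restriction of $R_k$ to these edges. They form a matching, so $\|R'\|\le\sigma/\sqrt\ell$. The matrix
\[
A=\frac1{\sigma\sqrt{1+3\eps}}\begin{pmatrix}0&R_k-R'\\(R_k-R')^\top&0\end{pmatrix}
\]
satisfies the hypotheses of Lemma \ref{lem:signs} with $n=2d$. Since $\eta\log H=O(\log^2L/\sqrt L)$ and $h\ge2L^2$, we obtain $\E\|A\|^h\le(2+o(1))^h$. By Markov's inequality, w.h.p.
\[
\|R_k\|\le\big((2+\eps)\sqrt{1+3\eps}+\ell^{-1/2}\big)\sigma .
\]
As $\eps$ is arbitrary, the bound follows.

For $\pm1$ entries we have $\sigma^2=d-k$. W.h.p.\ the $(k+1)$st arrival time at every vertex is $k/d+o(1)$. Hence $R_k$ differs in $o(d^2)$ entries from the matrix $(\chi_e\mathbf 1\{U_e>k/d\})$, whose entries are i.i.d.\ with variance $1-k/d\ge1/2$. Lemma \ref{lem:mp} gives $\|R_k\|\ge(2-o(1))\sqrt{d-k}$.
\end{proof}

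\subsection{Proof of Theorem \ref{thm:by}}\label{sec:pby}
For any $t>0$ we have $\E\|\cT_k[W]\|_F^2\le kdt^2+d^2\,\E[\xi^2;|\xi|>t]$. So this expectation is $o(d^2)$ whenever $k=o(d)$, and Lemma \ref{lem:mp} gives $\|R_k\|\ge(2-o(1))\sqrt d$. By Theorem \ref{thm:main}, statement (ii) therefore follows once $\sigma_k^2\le(1+o(1))d$ in probability.

\paragraph{Part (a).} Assume (i). Note that $(1-\beta_k/2)(k+1)=-1$. For fixed $\eps>0$,
\[
\Pr(\tau_k>\eps\sqrt d)\le2d\big(d\Pr(|\xi|>\eps\sqrt d)\big)^{k+1}=o(1).
\]
Let $u=\sqrt d/L$. Then $d\Pr(|\xi|>u)\le L^4d^{-1/(k+1)}$, so w.h.p.\ no line has $k+2$ entries above $u$ in magnitude. By the Chernoff bound, the squares of the other entries of a line sum to more than $(1+\eps)d$ with probability at most $e^{-\eps^2L^2/3}$ when $\eps\le1$. Thus $\sigma_k^2\le(1+\eps)d+\tau_k^2$ w.h.p., which proves (ii). Clearly (ii) implies (iii).

Assume (iii), and let $p_d=\Pr(|\xi|>C\sqrt d)$. Since $\tau_k\le\delta_k$ and the rows are independent, $d\Pr(\Bin(d,p_d)\ge k+1)\to0$. This forces $dp_d\to0$, and then $d(dp_d)^{k+1}\to0$. Equivalently, $d^{\beta_k/2}p_d\to0$. Monotonicity of the tail gives (i).

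\paragraph{Part (b).} Fix $\eps\in(0,1/3)$ and let $u=\eps\sqrt{d/L}$. Finite variance gives $d\Pr(|\xi|>u)=o(L)$. A line therefore has more than $cL$ entries above $u$ with probability at most $(o(1))^{cL}=o(1/d)$. The squares of its other entries sum to more than $(1+3\eps)d$ with probability at most $d^{-3}$. Hence $\sigma_k^2\le(1+3\eps)d$ w.h.p.

Now let $k=k(d)=o(\log d)$. Choose an increasing sequence $d_i$ such that $j_i=k(d_i)+1$ satisfies $i^2j_i\le\log d_i$. Put $t_i^2=id_i/j_i$. Give the pair $\pm t_i$ total mass $2^{-i}/t_i^2$ for each $i\ge1$, and put the remaining mass at zero. The variance is one. For $d=d_i$, the number of entries in a row drawn from the $i$th pair is binomial with mean $\lambda_i=2^{-i}j_i/i$. It equals $2j_i$ with probability at least
\[
(\lambda_i/2j_i)^{2j_i}e^{-2\lambda_i}=e^{-O(ij_i)}\ge d_i^{-O(1/i)}.
\]
So w.h.p.\ this happens in some row, and then $\delta_k^2\ge\sigma_k^2\ge j_it_i^2=id_i$.\qed

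\subsection{Proof of Theorem \ref{thm:heavy}}
Let $a_d=d^{\beta_k/(2\beta)}$. For fixed $x>0$ and large $d$, a line has $k+1$ entries above $xa_d$ with probability of order $x^{-\beta(k+1)}/d$. A union bound and the independence of the rows show that $\tau_k/a_d$ and its reciprocal are bounded in probability.

Let $u=a_d/L^2$. The entries above $u$ form a random bipartite graph with edge probability $O(L^{2\beta}d^{-1-1/(k+1)})$. Its expected number of connected subgraphs with $k+2$ edges is at most $d^{-1/(k+1)+o(1)}$. So w.h.p.\ each component has at most $k+1$ edges. A survivor is preceded by $k$ edges of its component, so each component has at most one survivor. The part of $R_k$ above $u$ is then a matching, and its norm is at most $\tau_k$.

Next, $d\,\E[\xi^2;|\xi|\le u]=O(u^2)$. Indeed, the left side is $O(du^{2-\beta})$ for $\beta<2$ and $O(dL)$ for $2\le\beta<\beta_k$. By Bernstein's inequality, w.h.p.\ all lines of the remaining part of $R_k$ have norm $O(u\sqrt L)$. Given such arrival times, Lemma \ref{lem:kh} bounds the expected norm of this part by $O(uL)=o(a_d)$. Thus $\|R_k\|\le(1+o(1))\tau_k$ in probability, and \eqref{eq:trivial} completes the proof.\qed

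\subsection{Proof of Corollary \ref{cor:init}}
We adapt the argument of \cite[Theorem 1]{YPCC}. Let $a=\tau_k+\|M^*\|_\infty$ and $\bar Y=Y-\cT_{k+m}[Y]$. Each line of $Y$ has at most $k+m$ entries of magnitude above $a$. All such entries are therefore deleted, and $\|\bar Y\|_\infty\le a$. The matrix
\[
\bar Y-M^*-R_k=S^*+\cT_k[W]-\cT_{k+m}[Y]
\]
lies in $\cS_{2(k+m)}$ and has entries of magnitude at most $2a$. By the Schur test its norm is at most $4(k+m)a$. Finally, $\|\widehat M_{k+m}-M^*\|\le2\|\bar Y-M^*\|$ and $\|R_k\|\le(2+\eps)\delta_k$.\qed

\section{Proofs for Technical Lemmas}\label{sec:tech}
\subsection{Proof of Lemma \ref{lem:signs}}\label{sec:psigns}
For a walk $\gamma$, let $a(\gamma)$ be the product of $a_{uv}$ over its steps. As usual in the trace method \cite{FK}, $\E\operatorname{tr}A^h$ is the sum of $a(\gamma)$ over the closed walks of length $h$ that use every edge an even number of times. We cut each such walk at a few places and reassemble the pieces into walks on trees. Call an edge \emph{large} if $a_{uv}>H^{-15}$. No large edge has both ends in $\cX$, so all $a_{uv}$ are at most $1$.

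\paragraph{Walks on trees.} Fix a vertex $o$. Consider the closed walks of length $i$ from $o$ whose edges form a tree and which avoid $\cX\setminus\{o\}$. We claim that $\sum a(\gamma)\le2^i$ over these walks.

They lift injectively, with the same products, to closed walks from the root in the tree of self-avoiding paths that start at $o$ and avoid $\cX\setminus\{o\}$ (the path tree of \cite{God}). For a parent $u$ and a child $v$ in this tree, use
\[
2a_{uv}|x_ux_v|\le a_{uv}^2x_u^2+x_v^2 .
\]
After summing over edges, the coefficient of $x_u^2$ is at most $2$ at the root and at most $1+1$ elsewhere. So the weighted adjacency matrix of the tree has norm at most $2$, which proves the claim.

\paragraph{Choosing a forest.} Fix $\gamma$ in the trace sum. We apply ball growing \cite{Awe} to the graph of large edges used by $\gamma$. Pick a non-isolated vertex, and let $c_i$ be the number of steps of $\gamma$ along large edges inside its ball of radius $i$. Since $c_1\ge1$ and $c_{\ell+1}\le h$, some $1\le i\le\ell$ has $c_{i+1}\le(1+\eta)c_i$. At most $\eta c_i$ steps use large edges that leave this ball. Remove the ball and repeat in the remaining graph.

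By hypothesis, each ball induces a tree of large edges and contains at most one vertex of $\cX$. Extend these trees to a spanning forest of the graph traced by $\gamma$. We take a spanning tree if $\gamma$ avoids $\cX$, and otherwise a forest with exactly one vertex of $\cX$ in each component. Call the steps outside the forest \emph{jumps}, and let $j$ be their number. At most $\eta h$ jumps use large edges. The jumps therefore contribute a factor of at most $H^{-15(j-\eta h)_+}$ to $a(\gamma)$.

\paragraph{Reassembling.} Deleting the jumps leaves $j+1$ pieces, some possibly of length zero. In particular the forest has $c\le j+1$ components. Each forest edge is used a positive even number of times, so each vertex is the end of a piece an even number of times. Reversing pieces where necessary, we can thus concatenate them into at most $j+1$ closed walks.

While a component contains more than one of these walks, two of them share a vertex. Rotate both to start there and concatenate them, at the cost of two more cuts. At the end, rotate the walk in each component to start at its vertex of $\cX$, if there is one.

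The result is a list $\gamma'$ of $c$ closed walks on trees, of total length $h-j$. It is made of at most
\[
(j+1)+2(j+1-c)+c\le3(j+1)
\]
segments of $\gamma$, and it has $h-j+c\le H$ vertex positions. To recover $\gamma$, it suffices to list these segments in their original order, each by its first and last position in $\gamma'$. Two consecutive segments are separated by a jump exactly when their adjacent ends differ. Padding with segments of length zero, we see that at most $H^{6(j+1)}$ walks with $j$ jumps give the same $\gamma'$.

\paragraph{Summation.} By the claim, the products over all lists $\gamma'$ that avoid $\cX$ sum to at most $n2^{h-j}$. For the other lists, choosing a root and a length for each walk gives the bound $\sum_{c\le j+1}(H^8\cdot H)^c2^{h-j}\le2H^{9(j+1)}2^{h-j}$. Hence
\[
\E\operatorname{tr}A^h\le\sum_{j=0}^h(n+2)\,2^{h-j}H^{15(j+1)-15(j-\eta h)_+}\le2(n+2)\,2^hH^{15(1+\eta h)}.
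\]
This proves the lemma.\qed

\subsection{The Arrival Process}
Let $N_v(t)$ be the number of edges at $v$ that arrive by time $t$, and let $B_t\sim\Bin(d,t)$. Put $\Delta=L^2/d$. Chernoff bounds on a grid of mesh about $\eps\Delta/10$ show that the following event holds w.h.p.:
\begin{equation}\label{eq:reg}
\text{every interval $I\subseteq[0,1]$ with $|I|\ge\Delta$ contains $(1\pm\eps)d|I|$ arrivals at every vertex.}
\end{equation}

Call $k$ \emph{small} if $k\le L^6$ and \emph{large} otherwise. Define $t_*$ by
\[
\Pr\big(B_{t_*}\ge\max\{k-1,1\}\big)=p,\qquad p=\begin{cases}L^{-30},&k\text{ small},\\ d^{-4/5},&k\text{ large}.\end{cases}
\]
An edge is \emph{early} if it arrives by time $t_*$. A binomial variable reaches the integer part of its mean with probability at least $1/2$, so $dt_*\le\max\{k-1,1\}$. Also $dt_*\ge p$ by Markov's inequality, and $dt_*\le2p$ when $k\le2$.

If $v$ has no survivor, or owns its first survivor, then $Q_v=Z_v\le\sigma^2$. To treat the other vertices, call $(e_1,e_2)$ a \emph{linked pair at $v$} if both are survivors at $v$, the edge $e_1$ arrives first, and $e_1$ is owned by its other endpoint. Let $q(t)=\Pr(\Bin(d-1,t)\ge k)$. For two fixed edges at $v$ and $t_1<t_2\le t_*$,
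\begin{equation}\label{eq:pair}
\Pr\big((e_1,e_2)\text{ is linked}\mid U_{e_1}=t_1,\ U_{e_2}=t_2\big)\le\begin{cases}2p\,q(t_1),&k\ge2,\\ q(t_1),&k=1.\end{cases}
\end{equation}
Indeed, the other endpoint of $e_1$ owns it with probability $q(t_1)$. For $e_2$ to survive, either its other endpoint has $k$ further early edges or $v$ has $k-1$ further early edges. These three events involve disjoint sets of edges.

\begin{lemma}\label{lem:time}
(a) Let $k$ be small and $K=\lceil L^7\rceil$. Then
\[
\Pr(B_{t_*}>K/2)\le d^{-2},\qquad\Pr(k\le B_{t_*}\le K)\ge L^{-69},\qquad\Pr(B_{t_*}\ge k+\ell)\ge d^{-o(1)}.
\]
(b) Let $k$ be large, and let $t_0$ be the arrival time of the first survivor. W.h.p.\ $t_0+\Delta\le t_*$, and no linked pair has both its arrival times in $[t_0,t_0+\Delta]$.
\end{lemma}

\begin{proof}
We use the identities
\[
\frac{\Pr(B_t=j+1)}{\Pr(B_t=j)}=\frac{(d-j)t}{(j+1)(1-t)},\qquad\frac{\partial}{\partial t}\log\Pr(B_t=j)=\frac{j-dt}{t(1-t)}.
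\]

(a) The first bound is Chernoff's. For $j<K$ the ratio above is at least $p/(2K)$ at $t=t_*$, so $\Pr(B_{t_*}\ge j+1)\ge L^{-38}\Pr(B_{t_*}\ge j)$. Starting from the definition of $t_*$, this gives the other two bounds.

(b) By Bernstein's inequality, all but $d^{-2}$ of the mass $p$ is carried by integers $j\ge k-1$ with $|j-dt_*|\le3\sqrt{kL}$. In particular $dt_*=(1+o(1))k$, and we know that $t_*\le1/2$. For such $j$ and $t\in[t_*-\Delta,t_*]$, the ratio above is $1+o(1)$ at both $j$ and $j+1$. The derivative is $O(d\sqrt{L/k})=o(1/\Delta)$. Hence $\Pr(B_{t_*-\Delta}\ge k+1)\ge p/2$. The rows are independent, so $t_0\le t_*-\Delta$ w.h.p.

By Hoeffding's inequality, $d\int_0^{t_*}q(t)\,dt=\E(B_{t_*}-k)_+\le2pL\sqrt d$. By \eqref{eq:pair}, the expected number of linked pairs of early edges that arrive within $\Delta$ of each other is at most
\[
2d\cdot d^2\cdot2p\Delta\int_0^{t_*}q(t)\,dt\le8L^3d^{3/2}p^2=o(1).\qedhere
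\]
\end{proof}

Finally, if a heavy edge is the $(k+j)$th to arrive at its owner, then $j\sigma^2/D<\sigma^2$. Thus
\begin{equation}\label{eq:rank}
\text{a heavy edge has rank in $(k,k+D]$ at one of its endpoints.}
\end{equation}

\subsection{Proof of Lemma \ref{lem:lines}}\label{sec:plines}
For $k=0$ we have $Q_v=Z_v$. So let $k\ge1$, and consider only vertices $v$ that do not own their first survivor.

\paragraph{Large $k$.} Assume \eqref{eq:reg} and the event in Lemma \ref{lem:time}(b). Let $u_0$ be an owner of the first survivor. For $t_0\le t\le t_0+\Delta$, the vertex $v$ has at most one survivor by time $t$, while $u_0$ owns at least one. For later $t$, the vertex $v$ has at most $(1+\eps)d(t-t_0)$ survivors, while $u_0$ owns at least $(1-\eps)d(t-t_0)$. Since $w$ is nonincreasing, integrating over its level sets gives
\[
Q_v\le\frac{1+\eps}{1-\eps}Z_{u_0}\le(1+3\eps)\sigma^2.
\]

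\paragraph{Small $k$: comparing futures.} The idea is that the edges arriving at $v$ after its first survivor could almost as well have arrived at the owner of that survivor. There they would all count towards $\sigma$.

Choose $z\ge0$ with
\[
\Pr(Z_u>z)\le L/d\le\Pr(Z_u\ge z),
\]
where $u$ is any fixed vertex. Put $b=w(t_*)$. By the independence of the rows and Lemma \ref{lem:time}(a), w.h.p.\ $\sigma^2\ge z$ and $N_u(t_*)\le K$ for all $u$. The last bound in Lemma \ref{lem:time}(a) gives
\begin{equation}\label{eq:b}
b\le z/\ell.
\end{equation}

Let $\cF_t$ be the history up to time $t$, and let $F_v(t)$ be the total weight of the edges at $v$ that arrive after $t$. Let $\Phi_t$ be a sum of $d$ independent copies of $w(U)$, with $U$ uniform on $(t,1)$. Given $\cF_t$, the variable $F_v(t)$ is distributed as the sum of the first $d-N_v(t)$ of these copies. Set $z'=z/(1-2K/d)$ and $\pi(y,t)=\Pr(y+\Phi_t>z')$ for $y\ge0$. Then
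\begin{equation}\label{eq:up}
\Pr\big(y+F_v(t)>z'\mid\cF_t\big)\le\pi(y,t).
\end{equation}
Conversely, suppose that $k\le N_u(t)\le K$ and that $u$ owns weight at least $y$ by time $t$. Then
\begin{equation}\label{eq:down}
\pi(y,t)\le2\Pr(Z_u>z\mid\cF_t).
\end{equation}
To see this, condition on $\Phi_t$. By exchangeability and Markov's inequality, the last $K$ summands make up at most a fraction $2K/d$ of $\Phi_t$ with probability at least $1/2$. Moreover $Z_u\ge y+F_u(t)$. Both inequalities also hold when we condition on a given edge arriving at time $t$.

We draw three consequences from \eqref{eq:down} and $\Pr(Z_u>z)\le L/d$:
\begin{align}
\pi(0,t_*)&\le2L^{70}/d,\label{eq:c0}\\
\E\Big[\mathbf 1\{N_u(t_*)\le K\}\sum_{e\text{ early, owned by }u}\pi(w_e,t_*)\Big]&\le2KL/d,\label{eq:c1}\\
d(d-1)\iint_{t_1<t_2\le t_*}q(t_1)\,\pi\big(w(t_1)+w(t_2),t_2\big)\,dt_1dt_2&\le8K^2L/d.\label{eq:c2}
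\end{align}
The first uses Lemma \ref{lem:time}(a). The second uses that the sum has at most $K$ terms.

For the third, fix two edges at $u$ with arrival times $t_1<t_2\le t_*$. At least $k$ of the other $d-2$ edges arrive before $t_1$ with probability at least $(1-\frac k{d-1})q(t_1)\ge q(t_1)/2$. After the $k$th of them, the number of further early arrivals among these edges is stochastically dominated by $B_{t_*}$. So with probability at least $q(t_1)/4$, the vertex $u$ owns both fixed edges and $N_u(t_2)\le K$. Now apply \eqref{eq:down} at time $t_2$ and sum over the pairs of edges. In any outcome at most $K^2$ pairs are counted, which gives \eqref{eq:c2}.

\paragraph{Small $k$: the late weight.} Write $\Phi=\Phi_{t_*}$ and $\nu=\E\Phi$. The summands of $\Phi$ lie in $[0,b]$, so its variance is at most $b\nu$. By \eqref{eq:c0} and Chebyshev's inequality, $\nu-\sqrt{2b\nu}\le z'$. With \eqref{eq:b} this gives $\nu\le(1+\eps)z$ for large $d$. We also have $z'\le(1+\eps)z$.

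Separating one summand at a time yields the size-bias inequality of \cite{AB}:
\[
x\Pr(\Phi>x)\le\E[\Phi;\Phi>x]\le\nu\Pr(\Phi>x-b).
\]
Given $x\ge\nu$, apply it $\lfloor\eps\ell/2\rfloor$ times, starting at $x+\eps z$. By \eqref{eq:b} the argument stays at or above $x+\eps z/2\ge(1+\eps/4)\nu$. Therefore
\begin{equation}\label{eq:ratio}
\Pr(\Phi>x+\eps z)\le\zeta\Pr(\Phi>x)\quad\text{for }x\ge\nu,\qquad\zeta=(1+\eps/4)^{-\lfloor\eps\ell/2\rfloor}.
\end{equation}
If $b=0$ this is trivial. Note that $\zeta$ decays faster than any power of $1/L$. We now classify $v$ by its number of early survivors.

\paragraph{No early survivor.} Here $Q_v\le F_v(t_*)$. Apply \eqref{eq:ratio} with $x=(1+\eps)z$, then \eqref{eq:c0} and a union bound. W.h.p.\ $F_v(t_*)\le(1+2\eps)z$ for all $v$.

\paragraph{One early survivor.} Let it be $e=uv$, owned by $u$. Then $Q_v\le w_e+F_v(t_*)$. By \eqref{eq:ratio} and \eqref{eq:c1}, the expected number of early edges $e=uv$ owned by $u$ for which
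\[
N_u(t_*)\le K\quad\text{and}\quad F_v(t_*)>\max\{\nu,z'-w_e\}+\eps z
\]
is at most $4\zeta KL=o(1)$. So w.h.p.\ all vertices in this class have $Q_v\le\max\{\tau^2+\nu,z'\}+\eps z$.

If the class is nonempty, an owner $u_0$ of the first survivor is determined by $\cF_{t_*}$. When $N_{u_0}(t_*)\le K$, the variable $F_{u_0}(t_*)$ has conditional mean at least $(1-K/d)\nu$ and conditional variance at most $2z^2/\ell$. By Chebyshev's inequality, w.h.p.\ $\sigma^2\ge Z_{u_0}\ge\tau^2+\nu-\eps z$. Hence $Q_v\le(1+2\eps)\sigma^2$.

\paragraph{At least two early survivors.} The first two form a linked pair $(e_1,e_2)$, and
\[
Q_v\le w_{e_1}+w_{e_2}+F_v(U_{e_2}).
\]
Call a linked pair of early edges \emph{bad} if the right side exceeds $z'$. Whether a pair is linked is determined by the history up to its second arrival. So \eqref{eq:pair}, \eqref{eq:up} and \eqref{eq:c2} bound the expected number of bad pairs, over all vertices, by $32pK^2L=o(1)$ when $k\ge2$. This proves the lemma for $k\ge2$, with $\cX=\emptyset$.

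\paragraph{The case $k=1$.} Now the expected number of bad pairs is at most $16K^2L=O(L^{15})$. Let $\cX$ consist of the vertices in the last class with $Q_v>z'+2b$. Each of them carries a bad pair, so $|\cX|\le L^{16}\le H^8$ w.h.p. The other vertices satisfy the required bound by \eqref{eq:b}. A vertex owns all its edges except the first, so $Q_v\le Z_v+\tau^2\le2\sigma^2$ for every $v$. It remains to separate the vertices of $\cX$.

First consider the graph of all early edges. Whether a pair $(e_1,e_2)$ at $v$ with $e_1=uv$ is bad depends only on the arrival times at $v$ and on the first edge $e_0\ne e_1$ at $u$. Given this information, each remaining edge is early with probability at most $t_*$. If $N_v(t_*)\le K$, the probability that a further early edge touches $e_0$ or the early star of $v$ is at most $(K+2)dt_*=O(L^{-23})$. So w.h.p., for every bad pair, the component of $v$ consists of this star and $e_0$. In such a component $e_0$ is the first edge at both its ends and is deleted, so only $v$ has two early survivors. The vertices of $\cX$ therefore lie in distinct components.

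Now condition on $\cF_{t_*}$, and assume that all early degrees are at most $K$. For $v$ in the last class put $\psi_v=\Pr(Q_v>z'\mid\cF_{t_*})$. By Markov's inequality, $\sum_v\psi_v\le L^{16}$ w.h.p. By \eqref{eq:reg} and \eqref{eq:rank}, it suffices to rule out short paths whose edges arrive by time $t'=8D/d$.

Fix $v,v'$ in the last class and in distinct components, and fix a path between them. From each of $Q_v$ and $Q_{v'}$, discard the non-early edges that lie on the path or equal $vv'$. This removes at most $2b$ from each. The two reduced sums and the path are conditionally independent. So the probability that $v,v'\in\cX$ and the path arrives by time $t'$ is at most $\psi_v\psi_{v'}(t')^i$, where $i$ is the number of non-early edges on the path.

Let $G$ be the adjacency matrix of the early graph and $J$ the $2d\times2d$ all-ones matrix. The sum of $(t')^i$ over paths of length $j\le2\ell$ is at most
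\[
\big[(G+t'J)^j\big]_{vv'}\le(K+2dt')^j/(2d)\le d^{-1+o(1)},
\]
because $[G^j]_{vv'}=0$ and every other term of the expansion contains $J$. Summing over $j$, $v$ and $v'$ gives $o(1)$.\qed

\subsection{Proof of Lemma \ref{lem:cycles}}\label{sec:pcycles}
\paragraph{Disjointness.} Fix a set $E$ of at most $D$ edges, and condition on the arrival times outside $E$. For a vertex $u$, let $I_u$ be the interval of times at which the number of arrivals at $u$ from outside $E$ lies in $[k-D,k+D]$. It contains at most $4D$ arrivals at $u$ in total, so \eqref{eq:reg} implies $|I_u|\le8D/d$. By \eqref{eq:rank}, an edge $uv\in E$ can be heavy only if it arrives in $I_u\cup I_v$. Hence
\[
\Pr\big(\text{\eqref{eq:reg} holds and all edges of $E$ are heavy}\big)\le(16D/d)^{|E|}.
\]
Two distinct short cycles that share a vertex contain $j+1$ edges on $j$ vertices, for some $j\le4\ell+2$. On the event \eqref{eq:reg}, the probability that such a set of edges is heavy is at most
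\[
\sum_{j\le4\ell+2}(2d)^jj^{2j+2}(16D/d)^{j+1}\le d^{-1}e^{O(\sqrt L\log L)}=o(1).
\]

\paragraph{An edge of small weight, for small $k$.} We show that w.h.p.\ the early survivors contain no cycle. There are at most $d^j$ cycles of length $j$. If $k\le2$, the expected number of early cycles is at most $\sum_{j\ge4}(2p)^j=o(1)$.

Let $k\ge3$. On a cycle of $j$ early survivors, at least $j/2$ vertices own a cycle edge, and at least $j/4$ of them lie on the same side of the bipartition. Each of these has at least $k-1$ early edges off the cycle, and these events involve disjoint sets of edges. The expected number of such cycles is therefore at most
\[
\sum_{j\ge4}(dt_*)^j2^jp^{j/4}\le\sum_{j\ge4}(2L^{-3/2})^j=o(1).
\]
Thus w.h.p.\ every cycle of survivors has an edge that is not early. By \eqref{eq:b}, which also holds for $k=0$, its weight is at most $b\le z/\ell\le\sigma^2/\ell$ w.h.p.

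\paragraph{An edge of small weight, for large $k$.} In a cycle of survivors, take the first edge and an owner of it. At the other end of that edge, the two cycle edges form a linked pair. By Lemma \ref{lem:time}(b), w.h.p.\ every such cycle has an edge that arrives after $t_0+\Delta$. By \eqref{eq:reg}, the owner of the first survivor owns at least $(1-\eps)L^2\ge\ell$ edges by that time. So every later edge has weight at most $\sigma^2/\ell$.\qed

\appendix
\section{Supporting Lemmas}\label{sec:app}

\begin{lemma}\label{lem:mp}
Let $G$ be $d\times d$ with i.i.d.\ centered entries of variance one, whose law is either fixed or bounded uniformly in $d$. If $\|A-G\|_F=o(d)$ in probability, then $\|A\|\ge(2-o(1))\sqrt d$ in probability.
\end{lemma}
\begin{proof}
By the Marchenko--Pastur theorem \cite[Chapter 3]{BS}, for each $\eps>0$ there is $c>0$ such that w.h.p.\ $cd$ singular values of $G$ exceed $(2-\eps)\sqrt d$. If $\|A\|\le(2-2\eps)\sqrt d$, Mirsky's inequality for singular values then gives $\|A-G\|_F^2\ge c\eps^2d^2$.
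\end{proof}

\begin{lemma}[Matrix Rademacher series, {\cite[Theorem 4.1.1]{Tro}}]\label{lem:kh}
If every line of the $d\times d$ matrix $(a_{ij})$ has Euclidean norm at most $\rho$, and the $\chi_{ij}$ are independent uniform signs, then $\E\|(\chi_{ij}a_{ij})\|\le\rho\sqrt{2\log(2d)}$.
\end{lemma}

\end{document}
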